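# The Limits of Spectral Relaxation for Markov Random Fields with a Nonnegative Relaxed Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral relaxation (SQP) of Cour and Shi approximates the Maximum A Posteriori (MAP) value of a pairwise Markov Random Field with $n$ sites and $k$ labels within the factor $\rho=\frac{n/k+\beta}{n+\beta}$, provided that its relaxed solution for the parameter $\beta$ is nonnegative. We ask how much better any polynomial time algorithm can do on the instances that meet this condition. Fix $k\ge2$ and $t=\beta/n$. With potentials of arbitrary sign, the factor is optimal for every $t\ge0$: achieving $\rho+\delta$ is NP-hard for every $\delta>0$. With nonnegative potentials and $t\ge1$, the best factor is $\rho+\Theta(1/(kt^2))$, assuming the Unique Games Conjecture. The randomized algorithm that attains this gain needs no conjecture.

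## 1 Introduction

Labeling problems in vision and learning are commonly modeled by pairwise Markov Random Fields (MRFs). Finding the most probable labeling is NP-hard, so one usually solves a continuous relaxation and rounds the result. Few relaxations come with a guarantee on the rounded value, and it is rarely known whether such a guarantee is the best possible.

Cour and Shi [1] divide the objective by $x^{\mathsf T}x+\beta$ and drop the constraint $x\ge0$, which leaves an eigenvector problem. If its solution happens to be nonnegative, it can be rounded to a labeling within the factor

$$\rho(t)=\frac{1/k+t}{1+t},\qquad t=\beta/n,$$

of the optimum. This factor tends to 1 as $t$ grows. Its proof uses little more than the range of $x^{\mathsf T}x$, so one might expect stronger relaxations to do much better on the same instances.

In this paper we measure how much better they can do. All three results concern instances whose spectral solution at $\beta=tn$ is nonnegative.

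* For potentials of arbitrary sign, *beating $\rho(t)$ by any constant is NP-hard*, for every $k\ge2$ and $t\ge0$.
* In the same setting, suppose we raise $t$ to $t'$ and impose $x\ge0$. The approximation threshold of the resulting problem is *exactly $\rho(t)/\rho(t')$*, which cancels the benefit of the larger parameter.
* For nonnegative potentials and $t\ge1$, *a new rounding algorithm gains $\Omega(1/(kt^2))$*. Under the Unique Games Conjecture, this is optimal up to an absolute constant.

Related to the third result is the problem of beating the random assignment. For binary problems, a surplus of relative size $1/t$ over that assignment can be recovered up to a factor $O(\log t)$ [10, 11]. The surplus over the spectral solution also has relative size up to about $1/t$, but only a fraction $\Theta(1/(kt))$ of it can be recovered. In our hard instances the cause is a vanishing fraction of sites at which the spectral solution is close to the boundary of the simplex.

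Section 2 sets up the problem and section 3 reviews earlier work. Section 4 treats arbitrary potentials and section 5 nonnegative ones. Section 6 presents and analyzes the algorithm. Two proofs are deferred to the appendix.

## 2 Problem formulation and preliminaries

### 2.1 MAP as a quadratic program

A point $x\in\mathbb R^{nk}$ has one block $x_i\in\mathbb R^k$ per site. The objective is

$$\epsilon(x)=x^{\mathsf T}Wx+V^{\mathsf T}x,$$

where $W$ is symmetric and has zero diagonal blocks. We call the entries of $W$ and $V$ the *potentials*.

**Definitions** Let $\Omega_a=\{x:\sum_ax_{ia}=1\ \forall i\}$, $\Omega_s=\{x\in\Omega_a:x\ge0\}$ and $\Omega_d=\Omega_a\cap\{0,1\}^{nk}$. The MAP value is $\epsilon^*=\max_{\Omega_d}\epsilon$. We write $|\cdot|$ for the Euclidean norm, $e_a$ for a standard basis vector, and $u$ for a vector with all entries $1/k$. On $\Omega_a$ we have $|x|^2=n/k+|x-u|^2$, and on $\Omega_s$ we have $|x|^2\le n$.

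Since $\epsilon$ is affine in each block, any $x\in\Omega_s$ can be rounded site by site to a point of $\Omega_d$ without decreasing $\epsilon$ [1, 2, 3]. In particular $\epsilon^*=\max_{\Omega_s}\epsilon$.

### 2.2 The spectral relaxation

SQP with parameter $\beta=tn$ is the program

$$\max\ \frac{\epsilon(x)}{|x|^2+tn},\quad\text{s.t.}\quad x\in\Omega_a. \tag{1}$$

We call an instance **$t$-feasible** if (1) has a unique maximizer $x_S$, its value is positive, and $x_S\ge0$. In the analysis we scale $\epsilon$ so that this value is $1/n$.

**Proposition 2.1 (Decomposition of the objective)** *On a $t$-feasible instance, $\|z\|_D^2=|z|^2/n-z^{\mathsf T}Wz$ defines a seminorm on the vectors whose blocks sum to zero, and*

$$\epsilon(x)=t+\frac1k+\frac{|x-u|^2}{n}-\|x-x_S\|_D^2\qquad\forall x\in\Omega_a. \tag{2}$$

**Proof** The quadratic function $t+|x|^2/n-\epsilon(x)$ is nonnegative on $\Omega_a$ and vanishes at $x_S$. Its expansion around $x_S$ therefore consists of its quadratic part alone, and that part is positive semidefinite. □

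Equation (2) contains the bounds of [1]:

$$t+\tfrac1k\ \le\ \epsilon(x_S)\ \le\ \epsilon^*\ \le\ t+1. \tag{3}$$

The ratio of the two ends is $\rho(t)$.

In hardness statements, $k$ and $t$ are fixed and $t$ is rational. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. As usual, we treat eigenvectors and solutions of semidefinite programs (SDPs) as exactly computable.

## 3 Previous work on the approximability of MAP

**Quadratic and spectral relaxations** The convex relaxation of [3] has an additive guarantee, and the $L_2$ relaxation of [2] achieves the factor $1/k$ for nonnegative potentials. Relaxations are compared with one another in [4, 5]. Cour and Shi state that maximizing a Rayleigh quotient under general linear inequalities has no approximation scheme, by an argument that takes $\beta$ very large. To our knowledge, no hardness result was known for $t$-feasible instances.

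**Constraint satisfaction** MAP with nonnegative potentials is weighted Max 2-CSP. Kindler, Kolla and Trevisan [6] approximate it within $\Omega(\log k/k)$, which is optimal under the Unique Games Conjecture (UGC) [7]. For large $k$ this beats $\rho(0)$, but it is far below $\rho(t)\ge1/2$ when $t\ge1$. Raghavendra [8] shows under the UGC that an SDP is optimal for every CSP, without giving the ratio or treating spectral conditions on the input.

**Gains over the random assignment** Håstad [9] shows that the random assignment can always be beaten on a 2-CSP. For $k=2$ the optimal gain is known under the UGC [10, 11]. These guarantees are measured from $\epsilon(u)$, which can be smaller than $\epsilon(x_S)$.

**Techniques we borrow** Penalizing the nonlinear part of a long code comes from [11, 12]. Imposing label cover constraints on linear coefficients comes from [13, 14], and the noise test with folding from [7]. Our rounding is a smooth relative of the Gaussian rounding of [6], and uses the same orthogonality and nonnegativity constraints. The main new ingredients are the control sites of section 5.2 and the error estimate of section 6.2.

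## 4 Optimality of SQP for arbitrary potentials

### 4.1 Can the bounds be tightened?

The interval (3) cannot be narrowed at either end.

**Theorem 4.1 (SQP is optimal)** *Fix $k\ge2$, $t\ge0$ and $\delta>0$. On $t$-feasible instances with potentials of arbitrary sign, it is NP-hard to distinguish*

$$\epsilon^*\ge t+1-\delta\qquad\text{from}\qquad\epsilon^*\le t+\tfrac1k+\delta .$$

*Hence it is NP-hard to approximate MAP on these instances within any constant factor larger than $\rho(t)$.*

The proof is in section 4.4.

### 4.2 The price of imposing $x\ge0$

Cour and Shi observe that solving (1) over $\Omega_s$ with a larger parameter would improve their guarantee. We can now say exactly how hard this is.

**Corollary 4.2 (Exact threshold under inequality constraints)** *Fix $k\ge2$ and $t'>t\ge0$. Consider maximizing $\epsilon(x)/(|x|^2+t'n)$ over $\Omega_s$ on $t$-feasible instances with potentials of arbitrary sign. The solution $x_S$ of (1) achieves the factor $\rho(t)/\rho(t')$, and every larger constant factor is NP-hard.*

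**Proof** By (2), $n$ times the quotient is at most $\frac{|x|^2/n+t}{|x|^2/n+t'}$, with equality at $x_S$. This expression increases with $|x|^2$. It is therefore at least $\frac{1/k+t}{1/k+t'}$ at $x_S$, and at most $\frac{1+t}{1+t'}$ on $\Omega_s$. This gives the factor.

In the two cases of theorem 4.1, $n$ times the optimum is respectively at least $\frac{1+t-\delta}{1+t'}$ and at most $\frac{1/k+t+\delta}{1/k+t'}$. Let $\delta\to0$. □

### 4.3 Building MRFs with a prescribed spectral solution

Our reductions are easier to describe if sites may have unequal weights and may interact with themselves.

**Definitions** A *template* has a finite set of *types* $\alpha$, each with a block $y_\alpha\in\mathbb R^k$. We use $\Omega_a$ and $\Omega_s$ for $y$ as we did for $x$. The template also specifies the following rational data:

* weights $\theta_\alpha\ge0$ with sum 1;
* a *center* $y^\circ\in\Omega_s$;
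* a quadratic *penalty* $P$, nonnegative on $\Omega_a$, with $P(y^\circ)=0$.

Its *gain* is

$$G(y)=\sum_\alpha\theta_\alpha|y_\alpha-u|^2-P(y),\qquad G^*=\max_{\Omega_s}G .$$

Using $\sum_ay_{\alpha a}=1$, we can write $t+G(y)=y^{\mathsf T}By$ on $\Omega_a$ for some symmetric matrix $B$.

**Proposition 4.3 (Realization)** *Fix $k$, $t$ and $0<\delta\le1/k$. Given a template and such a matrix $B$ with polynomially bounded entries, we can construct in polynomial time a $t$-feasible instance, with value $1/n$ in (1), such that*

$$\left|\epsilon^*-\left(t+\tfrac1k+G^*\right)\right|\le\delta .$$

*If $B$ is entrywise nonnegative, so are the potentials.*

**Proof** See the appendix. Each type becomes a large group of sites, and $x_S$ copies the center.

### 4.4 Proof of theorem 4.1

We reduce from Smooth Label Cover. An instance is a regular graph in which each edge $e=vw$ carries two maps $\pi_{ev},\pi_{ew}:[R]\to[R']$. A labeling $L$ satisfies $e$ if $\pi_{ev}(L(v))=\pi_{ew}(L(w))$.

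We use the following result of [13], also stated in [14]. For every $\eta\in(0,1)$ there are $R,R'$ such that it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges. This holds even when

$$\Pr_{e\ni v}[\pi_{ev}(r)=\pi_{ev}(r')]\le\eta\qquad\text{for all }v\text{ and all }r\ne r'. \tag{4}$$

**The template** The types are the pairs $(v,\omega)$ with $\omega\in[k]^R$. They have equal weights, and the center is $u$. Put $h_v(\omega)=y_{(v,\omega)}-u$ and $\|h_v\|^2=\mathbb E_\omega|h_v(\omega)|^2$.

The functions $\chi_r(\omega)=e_{\omega_r}-u$ are orthogonal and have squared norm $q=1-1/k$. Decompose $h_v$ orthogonally as

$$h_v=\sum_ra_{vr}\chi_r+h_v^\perp .$$

Let $\pi_{ev}a_v\in\mathbb R^{R'}$ be obtained by summing $a_v$ over the fibers of $\pi_{ev}$. With $M=3Rk^{R+2}$, define

$$P=\frac q2\,\mathbb E_{e=vw}|\pi_{ev}a_v-\pi_{ew}a_w|^2+(M+1)\,\mathbb E_v\|h_v^\perp\|^2 .$$

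This is nonnegative and vanishes at the center. Expanding the square gives

$$G=q\,\mathbb E_e\langle\pi_{ev}a_v,\pi_{ew}a_w\rangle+q\,\mathbb E_{v,\,e\ni v}\left(|a_v|^2-|\pi_{ev}a_v|^2\right)-M\,\mathbb E_v\|h_v^\perp\|^2. \tag{5}$$

**Satisfiable case** If $L$ satisfies all edges, take $h_v=\chi_{L(v)}$. Then $P=0$ and $G=1-1/k$.

**Unsatisfiable case** Let $y\in\Omega_s$. Since $\|h_v\|^2\le q$, we have $|a_v|\le1$ and $\|a_v\|_1^2\le R$. Call $v$ *bad* if $\|a_v\|_1>2$, and let $b$ be the fraction of bad vertices.

For a bad $v$, choose $\omega_r=1$ where $a_{vr}<0$ and $\omega_r=2$ elsewhere. The first coordinate of $\sum_ra_{vr}\chi_r(\omega)$ is at most $-\|a_v\|_1/k<-2/k$. That of $h_v(\omega)$ is at least $-1/k$. Hence $\|h_v^\perp\|^2\ge k^{-R-2}$, and the last term of (5) is at most $-3Rb$.

By (4), the middle term is at most $\eta\,\mathbb E_v\|a_v\|_1^2\le4\eta+Rb$.

In the first term, edges with a bad endpoint contribute at most $2Rb$. To bound the others, label the vertices independently, giving each good $v$ the label $r$ with probability at least $|a_{vr}|/2$. An edge between good vertices is satisfied with probability at least $\frac14\langle\pi_{ev}a_v,\pi_{ew}a_w\rangle$. These edges thus contribute at most $4\eta$.

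Altogether $G^*\le8\eta$. Take $\eta\le\delta/16$ and apply proposition 4.3 with accuracy $\min(\delta/2,1/k)$. □

## 5 Tight bounds for nonnegative potentials

The penalty $M$ above grows without limit as $\delta\to0$. Nonnegative potentials can only absorb penalties of total size about $t$, and this leaves room for a small improvement.

**Theorem 5.1 (The optimal gain)** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge2$ and $t\ge1$, on $t$-feasible instances with nonnegative potentials.*

*(i) A randomized polynomial time algorithm achieves the expected factor $\rho(t)+c/(kt^2)$.*

*(ii) Assuming the UGC, it is NP-hard to achieve the factor $\rho(t)+C/(kt^2)$.*

We prove part (ii) here and part (i) in section 6.

A *unique game* is a distribution over triples $(v,w,\pi)$, where $v\ne w$ are vertices and $\pi$ is a permutation of $[R]$. We may assume it is invariant under $(v,w,\pi)\mapsto(w,v,\pi^{-1})$. Its value is the maximum of $\Pr[\pi(L(v))=L(w)]$ over labelings $L$.

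The UGC [15] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has recently been announced [16], but we keep it as an explicit hypothesis.

### 5.1 A test for nonnegative functions of small mean

Identify the labels with $\mathbb Z_k$. Let $s\in(0,\frac12]\cup\{1\}$ and $p=s/k$. Let $\omega$ have $R$ independent coordinates, each equal to any given label with probability $p$ and to a blank symbol $*$ with probability $1-s$. The blank is omitted if $s=1$, so every symbol has probability at least $p$.

We consider functions $F(v,\omega)\in\mathbb R^k$ with inner product $\langle F,F'\rangle=\mathbb E_{v,\omega}[F\cdot F']$, where $v$ follows the marginal of the game. Write $F=\sum_jF^{=j}$ for the orthogonal decomposition by degree in $\omega$ [17, chapter 8]. We use three self-adjoint averaging operators, all of which preserve degrees.

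* $J$ averages over $\omega$, so $JF=F^{=0}$.
* $T$ resamples each coordinate with probability $5/6$, so $TF=\sum_j6^{-j}F^{=j}$.
* $A$ takes one step in the game: $(AF)(v,\omega)=\mathbb E_{w,\pi\mid v}F(w,\omega^\pi)$, where $\omega^\pi_{\pi(r)}=\omega_r$.

Define

$$Q(F)=9\langle F,A(T-J)F\rangle-\tfrac12\|F\|^2-2^{15}\|JF\|^2 .$$

For a labeling $L$, let $F_L(v,\omega)_a=\mathbf 1[\omega_{L(v)}=a]-p$.

**Proposition 5.2 (Properties of the test)** *Let $\eta\le p^6/k$.*

*(a) $Q(F)\le\|F\|^2$ for every $F$.*

*(b) If $L$ has value at least $1-\eta$, then $Q(F_L)\ge\|F_L\|^2-2\eta s$.*

*(c) If the game has value at most $\eta$ and all entries of $F$ lie in $[-p,1-p]$, then $Q(F)\le2^{16}s^2/k$.*

**Proof** The operator $9A(T-J)$ has norm at most $3/2$, which gives (a).

The function $F_L$ has pure degree 1 and $\|F_L\|^2\le s$. In $\langle F_L,AF_L\rangle$, a satisfied constraint contributes $\|F_L\|^2$ and any other contributes 0. Thus $Q(F_L)\ge(1-\frac32\eta)\|F_L\|^2$, which gives (b).

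Part (c) is proved in the appendix. □

### 5.2 Large $t$: control sites

For the lower bound in (3) to be tight, $x_S$ must be nearly uniform on almost all sites. Proposition 5.2(c), on the other hand, is strongest for small $s$, when the center is far from uniform. We meet both needs by running the test on types of weight zero and tying the other types to them.

**The template** The *main* types are the pairs $(v,\omega')$ with $\omega'\in\mathbb Z_k^R$. They have weight $\Pr[v]\,k^{-R}$ and center $u$. Put $h(v,\omega')=y_{(v,\omega')}-u$, with norm taken for uniform $\omega'$.

For each $(v,\omega)$ there are also two *control* types of weight zero, with blocks $y'$ and $y''$. They define

$$F(v,\omega)_a=y'_a-p\quad(a\ne0),\qquad F(v,\omega)_0=y''_0-p .$$

Choose their centers in the simplex so that $F=0$. On $\Omega_s$ the entries of $F$ lie in $[-p,1-p]$, and every $F_L$ is attained.

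To link the two kinds of types, generate $\omega$ from $\omega'$ by blanking each coordinate independently with probability $1-s$. Put

$$(UF)(v,\omega')=\mathbb E\left[(F-JF)(v,\omega)\mid\omega'\right].$$

We claim that

$$\|UF\|^2\le s\|F\|^2. \tag{6}$$

A mean-zero function $\phi$ of one coordinate is mapped to $s\,(\phi-\frac1k\sum_{a\in\mathbb Z_k}\phi(a))$. The squared norm of the image is at most $\frac{s^2}{k}\sum_a\phi(a)^2\le s\,\mathbb E\phi^2$. By taking tensor products, $U$ multiplies squared norms in degree $j\ge1$ by at most $s^j$. It also preserves degrees and kills degree 0, so (6) follows.

Let $\bar F$ be $F$ minus the average of its $k$ entries. The penalty is

$$P=\underbrace{2\|h\|^2-\frac4s\langle h,U\bar F\rangle+\frac2s\|\bar F\|^2}_{P_1}+\frac2s\left(\|F\|^2-Q(F)\right).$$

By (6), $P_1\ge2(\|h\|-\|\bar F\|/\sqrt s)^2$. Together with proposition 5.2(a), this shows $P\ge0$. Also $P$ vanishes at the center, and $G=\|h\|^2-P$.

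**Value at least $1-\eta$** Take $F=F_L$ and $h(v,\omega')=e_{\omega'_{L(v)}}-u$. Then $\bar F$ is zero when $\omega_{L(v)}=*$, and equals $e_{\omega_{L(v)}}-u$ otherwise. Hence $U\bar F=sh$ and $\|\bar F\|^2=s\|h\|^2$, so $P_1=0$. Proposition 5.2(b) gives

$$G^*\ge1-\tfrac1k-4\eta. \tag{7}$$

**Value at most $\eta$** The inequality $a^2-2(a-b)^2\le2b^2$ gives $\|h\|^2-P_1\le\frac2s\|F\|^2$. Therefore $G\le\frac2sQ(F)\le2^{17}s/k$ on $\Omega_s$.

**Nonnegativity** The gain is a linear combination, with total absolute coefficient $O(1/s)$, of terms $\phi(y_\alpha)\cdot\psi(y_{\alpha'})$. Here $\phi$ and $\psi$ are affine maps whose values on the simplex have norm at most 2. On $\Omega_a$,

$$4\pm\phi(y_\alpha)\cdot\psi(y_{\alpha'})=\sum_{a,b}\big(4\pm\phi(e_a)\cdot\psi(e_b)\big)\,y_{\alpha a}\,y_{\alpha'b},$$

and all coefficients on the right are nonnegative. So there is an absolute integer $C_0$ such that $C_0/s+G=y^{\mathsf T}By$ on $\Omega_a$ with $B\ge0$.

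For $t\ge2C_0$ we take $s=C_0/t$. Then $t+G$ has a nonnegative matrix, and in the second case

$$G^*\le\frac{2^{17}C_0}{kt}. \tag{8}$$

### 5.3 Bounded $t$ and conclusion

Let $1\le t<2C_0$. If $k<18$, the factor in theorem 5.1(ii) exceeds 1 once $C\ge72C_0^2$, and there is nothing to prove. Assume $k\ge18$.

Take $s=1$ and keep only the main types. Define the folded function

$$(\Phi h)(v,\omega)_a=\frac1k\sum_{j\in\mathbb Z_k}h\big(v,\omega+(j,\dots,j)\big)_{a+j},$$

and let $P=\|h\|^2-Q(\Phi h)$. Since $\Phi$ is an average of isometries, proposition 5.2(a) gives $P\ge0$. The gain is $G=Q(\Phi h)$.

The choice $h=F_L$ is fixed by $\Phi$, so (7) holds in the first case. On $\Omega_s$ the entries of $\Phi h$ lie in $[-p,1-p]$. In the second case we thus get $G^*\le2^{16}/k$, which implies (8).

It remains to check nonnegativity. On $\Omega_a$ the entries of $h$ sum to zero, so $J\Phi h=0$ and

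$$G=9\langle\Phi h,AT\Phi h\rangle-\tfrac12\|\Phi h\|^2 .$$

Both inner products are averages of terms $\sum_ay_{\alpha a}\,y_{\alpha',a+j}-1/k$. These are bilinear forms with coefficients in $[-1/k,1]$. As $t\ge1\ge\frac9k+\frac12$, the function $t+G$ again has a nonnegative matrix.

**Proof of theorem 5.1(ii)** In either range of $t$, choose $\eta\le p^6/k$ and $\delta$ so that $4\eta+\delta\le1/(kt)$. By (7), (8) and proposition 4.3, we obtain $t$-feasible instances with nonnegative potentials on which it is NP-hard to distinguish

$$\epsilon^*\ge t+1-\frac1{kt}\qquad\text{from}\qquad\epsilon^*\le t+\frac1k+\frac{2^{17}C_0+1}{kt}.$$

The ratio of these values is $\rho(t)+O(1/(kt^2))$. □

## 6 Algorithm and Analysis

In this section the instance is $t$-feasible, the potentials are nonnegative, and $t\ge0$ is arbitrary.

### 6.1 Summary of the algorithm

The algorithm has a step size $\tau\in(0,1]$, chosen in section 6.3.

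1. Compute the solution $x_S$ of (1).
2. Find vectors $\mathbf v_0,\mathbf v_{ia}$ maximizing $\sum W_{iajb}\langle\mathbf v_{ia},\mathbf v_{jb}\rangle+\sum V_{ia}|\mathbf v_{ia}|^2$ subject to
$$|\mathbf v_0|=1,\quad\sum_a\mathbf v_{ia}=\mathbf v_0,\quad\langle\mathbf v_{ia},\mathbf v_{ib}\rangle=0\ \ (a\ne b),\quad\langle\mathbf v_{ia},\mathbf v_{jb}\rangle\ge0 .$$
Put $m_{ia}=|\mathbf v_{ia}|^2=\langle\mathbf v_{ia},\mathbf v_0\rangle$, so that $m\in\Omega_s$.
3. Draw a standard Gaussian vector $\gamma$ and put $g_{ia}=\langle\mathbf v_{ia},\gamma\rangle$. Call $ia$ *rare* if $m_{ia}<\tau^2$. Set $y_{ia}=m_{ia}$ if $ia$ is rare, and otherwise
$$y_{ia}=m_{ia}\exp\left(\frac{\tau g_{ia}}{m_{ia}}-\frac{\tau^2}{2m_{ia}}\right).$$
4. Let $Z_i=\sum_ay_{ia}$. Set $x_i=(1-Z_i/2)\,m_i+y_i/2$ if $Z_i\le2$, and $x_i=m_i$ otherwise. Then $x\in\Omega_s$.
5. Round the better of $x_S$ and $x$ as in section 2.1.

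The cost is dominated by the SDP, which has $nk+1$ vectors.

### 6.2 The cost of staying in the simplex

Define a linear map $\Pi$ by $(\Pi z)_i=z_i-(\sum_az_{ia})\,m_i$. The blocks of $\Pi z$ sum to zero, and $\Pi m=0$. We compare $x$ with the Gaussian point

$$X=m+\tfrac\tau2\,\Pi g\in\Omega_a ,$$

which may have negative entries.

**Proposition 6.1 (Rounding error)** *There is an absolute constant $C_1\ge1$ such that $\mathbb E|x-X|^2/n$ and $\mathbb E\|x-X\|_D^2$ are both at most $C_1k(1+t)\tau^4$.*

**Proof** For $z,z'\in\Omega_s$, nonnegativity of the potentials and (3) give

$$z^{\mathsf T}Wz'\le2\,\epsilon\big(\tfrac{z+z'}2\big)\le2(1+t). \tag{9}$$

By monotonicity, the bound $2(1+t)$ extends to nonnegative vectors whose blocks have sum at most 1.

Let $r=y-m-\tau g$ and $b_i=(\Pi y)_i\,\mathbf 1[Z_i>2]$. Then $x-X=(\Pi r-b)/2$, so it suffices to bound $\Pi r$ and $b$ separately.

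*The term $\Pi r$.* We claim that for all indices, including $i=j$,

$$\mathbb E\,r_{ia}r_{jb}\ge0\qquad\text{and}\qquad\sum_b\mathbb E\,r_{ia}r_{jb}\le\tau^4. \tag{10}$$

Fix $ia$ and $j$, and put $\mu_b=\langle\mathbf v_{ia},\mathbf v_{jb}\rangle\ge0$. There are three cases.

* If both labels are rare, the expectation is $\tau^2\mu_b$. These terms sum to at most $\tau^2m_{ia}\le\tau^4$.
* If exactly one is rare, the expectation is zero. Indeed, $r$ is linear in $\gamma$ at a rare label, and is orthogonal to all linear functions of $\gamma$ at any other label.
* If neither is rare, put $\sigma=\tau^2\mu_b/(m_{ia}m_{jb})\in[0,1]$. The expectation is $m_{ia}m_{jb}(e^\sigma-1-\sigma)$, which lies between 0 and $\tau^4\mu_b^2/(m_{ia}m_{jb})$. These terms sum to at most $\tau^4$, by Bessel's inequality for the orthogonal vectors $\mathbf v_{jb}$.

This proves (10). Put $R_i=\sum_ar_{ia}$, so that $(\Pi r)_i=r_i-R_im_i$. By (10),

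$$\mathbb E|(\Pi r)_i|^2\le2\,\mathbb E|r_i|^2+2\,\mathbb ER_i^2\le4k\tau^4 .$$

Now expand $\mathbb E(\Pi r)^{\mathsf T}W(\Pi r)$. The terms containing $\mathbb E\,r_{ia}r_{jb}$ or $\mathbb E\,R_iR_j$ are nonnegative. Dropping them and using (9) and (10),

$$-\mathbb E(\Pi r)^{\mathsf T}W(\Pi r)\le2\sum W_{iajb}\,m_{jb}\,\mathbb E[r_{ia}R_j]\le2k\tau^4\,u^{\mathsf T}Wm\le4k(1+t)\tau^4 .$$

*The term $b$.* For a standard normal $\xi$ and $0\le\sigma\le1$, we have $\|e^{\sigma\xi-\sigma^2/2}-1\|_{L^4}=O(\sigma)$. Hence $\|y_{ia}-m_{ia}\|_{L^4}=O(\tau\sqrt{m_{ia}})$.

Within a site these variables are independent and have mean zero, so

$$\mathbb E(Z_i-1)^4\le3\Big(\sum_a\|y_{ia}-m_{ia}\|_{L^4}^2\Big)^2=O(\tau^4).$$

It follows that $\Pr[Z_i>2]=O(\tau^4)$. It also follows that $(\Pi y)_{ia}=(y_{ia}-m_{ia})-(Z_i-1)m_{ia}$ has $L^4$ norm $O(\tau\sqrt{m_{ia}})$. Hölder's inequality now gives

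$$z_{ia}:=\|b_{ia}\|_{L^2}=O(\tau^2\sqrt{m_{ia}}).$$

Thus $\mathbb E|b_i|^2=O(\tau^4)$ and $\sum_az_{ia}=O(\tau^2\sqrt k)$. By Cauchy–Schwarz and (9),

$$-\mathbb E\,b^{\mathsf T}Wb\le z^{\mathsf T}Wz=O(k(1+t)\tau^4).\qquad\square$$

### 6.3 Approximation guarantee

**Theorem 6.2 (Gain over SQP)** *There is an absolute constant $c_1>0$ such that, for all $k\ge2$ and $t\ge0$, on $t$-feasible instances with nonnegative potentials, the algorithm returns a labeling of expected value at least*

$$\rho(t)\left(1+\frac{c_1}{k(1+t)^2}\right)\epsilon^* .$$

**Proof** Take $\tau^2=1/(96\,C_1k(1+t))$, so that the bound in proposition 6.1 equals $\tau^2/96$. Let $\Delta=t+1-\epsilon^*\ge0$.

If $\Delta\ge\tau^2/128$, the spectral solution suffices. By (3),

$$\frac{\epsilon(x_S)}{\epsilon^*}\ge\frac{t+1/k}{t+1-\Delta}\ge\rho(t)\left(1+\frac{\tau^2}{128(1+t)}\right).$$

Suppose then that $\Delta<\tau^2/128$. Since $(\Pi g)_{ia}=\langle\mathbf v_{ia}-m_{ia}\mathbf v_0,\gamma\rangle$, the random point $m+\Pi g\in\Omega_a$ has mean $m$ and second moments $\langle\mathbf v_{ia},\mathbf v_{jb}\rangle$. Its expected squared norm is therefore $n$. Its expected objective is the SDP value, which is at least $\epsilon^*$. With (2), these two facts give

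$$|m-u|^2+\mathbb E|\Pi g|^2=n\left(1-\tfrac1k\right),\qquad\|m-x_S\|_D^2+\mathbb E\|\Pi g\|_D^2\le\Delta .$$

Scaling $\Pi g$ by $\tau/2\le1$, we obtain

$$\mathbb E|X-u|^2/n\ge\tau^2/8,\qquad\mathbb E\|X-x_S\|_D^2\le\Delta .$$

We pass from $X$ to $x$ with the inequalities

$$|x-u|^2\ge\tfrac12|X-u|^2-|x-X|^2,\qquad\|x-x_S\|_D^2\le2\|X-x_S\|_D^2+2\|x-X\|_D^2 .$$

Equation (2) and proposition 6.1 then give

$$\mathbb E\,\epsilon(x)\ge t+\frac1k+\frac{\tau^2}{16}-2\Delta-\frac{3\tau^2}{96}\ge t+\frac1k+\frac{\tau^2}{64}.$$

Since $\epsilon^*\le t+1$, the expected factor is at least $\rho(t)+\tau^2/(64(1+t))$. □

For $t\ge1$ we have $\rho(t)\ge\frac12$ and $(1+t)^2\le4t^2$, so theorem 5.1(i) follows. For nonnegative potentials and $t<1$, we have not determined the optimal gain. At $t=0$ and large $k$, the algorithm of [6] gains more than ours.

## References

[1] T. Cour and J. Shi. Solving Markov random fields with spectral relaxation. In *AISTATS*, 2007.

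[2] M. Leordeanu and M. Hebert. Efficient MAP approximation for dense energy functions. In *ICML*, 2006.

[3] P. Ravikumar and J. Lafferty. Quadratic programming relaxations for metric labeling and Markov random field MAP estimation. In *ICML*, 2006.

[4] M. P. Kumar, V. Kolmogorov, and P. H. S. Torr. An analysis of convex relaxations for MAP estimation of discrete MRFs. *Journal of Machine Learning Research*, 10, 2009.

[5] C. Olsson, A. Eriksson, and F. Kahl. Solving large scale binary quadratic problems: spectral methods vs. semidefinite programming. In *CVPR*, 2007.

[6] G. Kindler, A. Kolla, and L. Trevisan. Approximation of non-boolean 2CSP. In *SODA*, 2016. arXiv:1504.00681.

[7] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.

[8] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

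[9] J. Håstad. Every 2-CSP allows nontrivial approximation. *Computational Complexity*, 17(4), 2008.

[10] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*, 2004.

[11] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5, 2009.

[12] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. On non-approximability for quadratic programs. In *FOCS*, 2005.

[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12(1), 2016.

[14] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[15] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

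[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## 7 Appendix

**Proof of proposition 4.3** Let $K$ be the number of types. We will choose a constant $\zeta\in(0,1]$ and then an integer $N\ge K$.

Give type $\alpha$ a group of $n_\alpha=\lfloor\theta_\alpha N^3\rfloor+N^2$ sites. Put $n=\sum_\alpha n_\alpha\le2N^3$ and $\hat\theta_\alpha=n_\alpha/n$. Then $\sum_\alpha|\hat\theta_\alpha-\theta_\alpha|=O(K/N)$.

Let $y_\alpha$ be the average of the blocks $x_i$ in group $\alpha$. The map $x\mapsto y$ sends $\Omega_s$ onto $\Omega_s$. Let $x_i^\circ=y_\alpha^\circ$ for $i$ in group $\alpha$. Define $\epsilon(x)=\frac1k+y^{\mathsf T}By+E(x)$, where

$$E(x)=\sum_\alpha\Big[(\hat\theta_\alpha-\theta_\alpha)|y_\alpha-u|^2-\zeta\hat\theta_\alpha|y_\alpha-y^\circ_\alpha|^2\Big]-H(x),$$

$$H(x)=\sum_\alpha\frac1{n_\alpha^2}\sum_{i\in\alpha}(x_i-x_i^\circ)^{\mathsf T}H_\alpha(x_i-x_i^\circ),\qquad H_\alpha=B_{\alpha\alpha}+(\hat\theta_\alpha-\theta_\alpha-\zeta\hat\theta_\alpha)I .$$

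The term $H$ cancels every monomial $x_{ia}x_{ib}$ within a site. The constant term can be moved into $V$ on $\Omega_a$. So $\epsilon$ is the objective of a pairwise MRF.

*Feasibility.* On $\Omega_a$ we have $y^{\mathsf T}By=t+G(y)$. Splitting $|x-u|^2$ into its parts within and between groups gives

$$t+\frac{|x|^2}n-\epsilon(x)=P(y)+\frac1n\sum_\alpha\sum_{i\in\alpha}|x_i-y_\alpha|^2+\zeta\sum_\alpha\hat\theta_\alpha|y_\alpha-y_\alpha^\circ|^2+H(x).$$

The two middle terms add up to at least $\zeta|x-x^\circ|^2/n$. The right side is therefore at least

$$\left(\frac\zeta{2N^3}-\frac{\max_\alpha\|H_\alpha\|}{N^4}\right)|x-x^\circ|^2 ,$$

and it vanishes at $x^\circ$. For a polynomially large $N$ the coefficient is positive. Then $x^\circ\ge0$ is the unique maximizer of (1), with value $1/n$.

*Value.* View $E$ as a polynomial in $x$, and let $\|B\|_1$ be the sum of the absolute entries of $B$. The absolute values of the coefficients of $E$ sum to

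$$O\big(kK/N+k\zeta+(\|B\|_1+k)/N^2\big).$$

For small $\zeta$ and polynomially large $N$, this is at most $\delta/2$. Hence $|\epsilon(x)-t-\frac1k-G(y)|\le\delta$ on $\Omega_s$. Taking maxima gives the bound on $\epsilon^*$.

*Signs.* Suppose $B\ge0$. The monomials of $y^{\mathsf T}By$ that lie within a single site have total coefficient at most $\|B\|_1/N^2$, which we can also make at most $\delta/2$. Thus $\epsilon$ is the sum of three parts:

* the constant $1/k$;
* monomials joining distinct sites, with nonnegative coefficients;
* a remainder with no monomial $x_{ia}x_{ib}$, whose coefficients have absolute sum at most $\delta\le1/k$.

Rewrite each negative monomial of the remainder with the following identities, valid on $\Omega_a$:

$$-x_{ia}=-1+\sum_{a'\ne a}x_{ia'},\qquad-x_{ia}x_{jb}=-1+\sum_{(a',b')\ne(a,b)}x_{ia'}x_{jb'} .$$

All nonconstant monomials now have nonnegative coefficients, and the constant term is at least $1/k-\delta\ge0$. Moving it into $V$ leaves all potentials nonnegative. □

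**Proof of proposition 5.2(c)** Let $\ell=AF^{=1}$. In degrees $j\ge2$ the operator $9AT$ has norm at most $1/4$, so

$$Q(F)\le\tfrac32\langle F,\ell\rangle-\tfrac14\|F\|^2-2^{15}\|JF\|^2. \tag{11}$$

Write $F^{=1}(w,\omega)_a=\sum_rF_{war}(\omega_r)$, where each summand has mean zero. Then $|F_{war}|\le1$, and

$$\ell(v,\omega)_a=\sum_r\ell_{var}(\omega_r),\qquad\ell_{var}=\mathbb E_{w,\pi\mid v}\,F_{wa\pi(r)} .$$

Call $v$ *bad* if $\|\ell_{var}\|_\infty>p$ for some $a$ and $r$, and call such an $r$ its *witness*.

*Few vertices are bad.* Let $\Lambda_w$ be the set of $r$ such that $\|F_{war}\|_\infty>p/2$ for some $a$. Each such function has squared $L^2$ norm at least $p^3/4$, so $|\Lambda_w|\le4k/p^3$. If $v$ is bad with witness $r$, then $\pi(r)\in\Lambda_w$ with probability at least $p/2$ over $(w,\pi)$.

Let each vertex independently toss a fair coin to choose between its witness and a random element of its list. It takes an arbitrary label if the chosen one does not exist. The expected value of this labeling is at least

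$$\Pr[v\text{ bad}]\cdot\frac14\cdot\frac p2\cdot\frac{p^3}{4k}.$$

Hence $\Pr[v\text{ bad}]\le32k\eta/p^4\le32p^2$. For fixed $v$, each entry of $F$ and of $\ell$ has $L^2$ norm at most 1. Bad vertices therefore contribute at most $48kp^2$ to $\frac32\langle F,\ell\rangle$.

*Good vertices.* Fix a good $v$ and a label $a$. Let $f=F(v,\cdot)_a$ and $l=\ell(v,\cdot)_a$. The function $f+p$ is nonnegative. Put

$$\mu=\mathbb E(f+p),\qquad\sigma^2=\mathbb E\,l^2,\qquad S^2=\mathbb Ef^2+\sigma^2+\mu^2+p^2 .$$

The function $l$ is a sum of independent mean-zero terms bounded by $p$, so $\mathbb E\,l^4\le3\sigma^4+p^2\sigma^2\le3S^4$. By interpolation,

$$\|f+p\|_{4/3}\le\big(\|f+p\|_1\,\|f+p\|_2\big)^{1/2}\le(\mu S)^{1/2}.$$

Since $\mathbb E\,l=0$, Hölder's inequality gives

$$\tfrac32\,\mathbb E[fl]=\tfrac32\,\mathbb E[(f+p)\,l]\le2\mu^{1/2}S^{3/2}\le\tfrac18S^2+2^{13}\mu^2 .$$

For the last step, treat the cases $S\ge256\mu$ and $S<256\mu$ separately. Using $\mu^2\le2p^2+2(\mathbb Ef)^2$, we conclude that

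$$\tfrac32\,\mathbb E[fl]\le\tfrac18\left(\mathbb Ef^2+\sigma^2\right)+2^{15}\left(p^2+(\mathbb Ef)^2\right).$$

Sum over $a$, average over $v$, and use $\|\ell\|\le\|F\|$. This gives

$$\tfrac32\langle F,\ell\rangle\le\tfrac14\|F\|^2+2^{15}\|JF\|^2+(2^{15}+48)\,kp^2 .$$

Substituting into (11) yields $Q(F)\le2^{16}kp^2=2^{16}s^2/k$. □
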